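# Hoeffding Trees That Recover from Drift on the Schedule of a Restart

Claude

*Autonomous unpublished manuscript*

## Abstract

Bifet and Gavaldà state that, after a change at time $T$, their Hoeffding Adaptive Tree finds the new root attribute by time $T+O(V^2t\log(tV))$. Here $V$ is the number of attribute values and $t$ is the time a fresh Hoeffding tree (VFDT) needs to split. They ask for $T+ct$ with $c<4$.

We give a new deterministic learner that attains $T+t$ after an arbitrary past. We work with nominal attributes, information gain and no tie-breaking, and $t$ is a time by which VFDT makes the split with high probability and with an arbitrarily small fixed safety margin. The result extends to whole trees: at each fixed time, with an explicit failure probability, the learner holds the splits that a VFDT restarted at $T$ is scheduled to have made. We also show that the ADWIN counters of the original method cannot raise an alarm within a delay independent of $T$.

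On average each example visits fewer than two nodes per level. For fixed margin and confidence, and a minimum sample size of order $(VC)^2$ for $C$ classes, each node needs a constant number of words per VFDT counter.

## 1 Introduction

When the source of a data stream changes, a learner has to notice that its model is out of date and then build a new one. A learner that is told the time of the change pays only for the second task, because it can simply restart. We ask how much more must be paid by a decision tree learner that is not told.

The usual tree learner for stationary streams is VFDT [10]. Bifet and Gavaldà [6] made it adaptive by replacing its counters with instances of the ADWIN estimator [5], obtaining HAT-ADWIN. Their Theorem 5.1, given with a proof sketch, concerns a stream that switches from one distribution to another at time $T$, with different root attributes. If VFDT needs $t$ examples to split on the new distribution, the theorem says that an alternate tree with the new root appears by time
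$$T+c\,V^2\,t\log(tV),\qquad c\le 20.$$
That tree then grows like VFDT and is eventually promoted if it is more accurate. A footnote proposes $T+ct$ with $c<4$ as the target.

We obtain $c=1$ with a new method, the *Hoeffding Rewind Tree* (HRT). Attributes are nominal, the criterion is information gain, and ties are not broken, as in the pseudo-code of [6]. Since the split time of VFDT is random, we take $t$ to be a high quantile of it. We also require that no rival attribute first comes within a factor $1-\gamma$ of the split threshold, where $\gamma>0$ is as small as we wish (Definition 3.1).

- **The root.** At each time from $T+t$ on, the tree in use has the new root attribute, except with the failure probability of VFDT in this sense plus a term quadratic in its confidence parameter. The first $T$ examples are arbitrary. The delay has no extra factor depending on $T$, on $V$ or on the size of the change (Theorem 5.1(a)).
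- **The whole tree.** Nothing is lost in time at deeper levels either. Each node is due once it has seen its own quota of examples after its parent was due. The failure probability of a node is multiplied by a factor quadratic in its depth (Theorem 5.1(b)).
- **The cost.** On every stream, an example visits on average fewer than two nodes per level, alternate trees included. If the minimum sample size for a split is large enough, the logarithmic factor in the memory per node of HAT-ADWIN disappears (Theorem 6.1).

Section 2 explains why we change the algorithm. Section 3 fixes the benchmark. Sections 4 and 5 treat one node and then the tree, and Section 6 covers time and memory. Earlier work is discussed in Section 7.

## 2 A Methodology: Reading the Stream Backwards

Independent examples from one distribution have the same law in either order. Suppose a node runs the split test of VFDT on its last example, then on its last two, and so on, and reports the first attribute that passes. As long as this scan stays after the change, it is an exact copy in distribution of a fresh VFDT. If VFDT stops within $t$ examples, then from time $T+t$ on the scan stops before it meets old data.

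Two problems remain. First, the scan stores the stream and rereads it at every step. Second, the scan is repeated forever and will sometimes err. An error must not destroy the subtree under the node, which may need far more examples than the node itself. Sections 4 and 5 solve these problems in turn.

### 2.1 The delay of ADWIN counters

In the form given in [6], ADWIN reports a change when its window $W$ has a split $W_0W_1$ whose averages differ by at least $\sqrt{\ln(4|W|/\delta)/(2m)}$, where $m=2/(1/|W_0|+1/|W_1|)$. HAT-ADWIN keeps one instance for each attribute, value and class, fed with the corresponding indicator.

**PROPOSITION 2.1.** *Let $\delta\le 0.01$. There are distributions $D_0,D_1$ with different best attributes such that, for every $T\ge1$, the following holds. If the stream switches from $D_0$ to $D_1$ after time $T$, then with probability at least $0.93$ none of these instances at the root reports a change by time $T+\log_3T$.*

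*Proof.* Take two independent attributes, uniform on $V=2\cdot10^5$ values. The class is the parity of the first attribute under $D_0$ and of the second under $D_1$, flipped with probability $1/4$. Each of the $4V$ indicators $X$ has mean $p\le1/V$. The Kearns–Saul inequality [15] gives
$$\ln \mathbb E e^{\lambda(X-p)}\le\frac{(1-2p)\lambda^2}{4\ln((1-p)/p)}\le\frac{\lambda^2}{48}.$$
Until the first report, every window is the whole stream. On a stream drawn entirely from $D_0$, a given split at time $s$ therefore triggers with probability at most $2(\delta/4s)^3$. So the first report occurs at time $s$ with probability at most $8Vs(\delta/4s)^3\le1/(40s^2)$.

The likelihood ratio of $D_1$ to $D_0$ is at most 3. On the changing stream, a report by time $T+r$ thus has probability at most $\pi^2/240+3^r/(40T)$. This is below $0.07$ for $r\le\log_3T$. ∎

Hence, if alternate trees are started by these reports, no delay bound independent of $T$ can hold. The bound in [6] must then be read with an additional dependence on $T$.

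## 3 Hoeffding Trees and Their Split Times

There are $A\ge2$ attributes with at most $V$ values each, and $C\ge2$ classes. Put $K=VC$. For a sample $W$, let $H_a(W)$ be the empirical conditional entropy of the class given attribute $a$, in nats. The *lead* of $a$ is
$$\Lambda_a(W)=\min_{a'\ne a}H_{a'}(W)-H_a(W).$$
This is the information gain of $a$ minus the best competing gain.

A leaf of VFDT splits at the first sample size $m\ge n_{\min}$ at which some lead exceeds
$$\theta(m)=R\sqrt{\frac{L(m)}{2m}},\qquad L(m)=\ln\frac1{\delta_m}.$$
We allow any $n_{\min}\ge1$, any $R\ge\ln C$, and any nonincreasing sequence $\delta_m\le1/(2A)$ for which $L(m)/m$ is nonincreasing and tends to 0. This covers a constant $\delta$ and the Bonferroni choice $\delta/m$. Write $\varphi(m)=m\theta(m)$. The assumptions give
$$\theta(m)\ge\frac1{2\sqrt m},\qquad \theta(m)\sqrt{m/m'}\le\theta(m')\le\theta(m)\quad(m'\ge m).\tag{1}$$

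Fix a margin $\gamma\in(0,1)$.

**DEFINITION 3.1.** A sequence of examples $z_1,z_2,\dots$ *certifies $a$ within $t$* if, for some $m\in[n_{\min},t]$,

- $\Lambda_a(z_1,\dots,z_m)>\theta(m)$, and
- $\Lambda_{a'}(z_1,\dots,z_{m'})\le(1-\gamma)\theta(m')$ for all $a'\ne a$ and $m'\in[n_{\min},m]$.

Let $\alpha(D,a,t)$ be the probability that an i.i.d. sequence from $D$ does not certify $a$ within $t$.

With $\gamma=0$, this would be exactly the probability that VFDT fails to split on $a$ within $t$ examples. We do not assume that $\theta$ is a valid confidence radius. Corollary 5.1 bounds $\alpha$ in terms of the gap between gains.

Our additional failure probability is
$$\zeta(t)=\sum_{1\le j\le\log_2t}\delta_{2^j}^{\,2}.$$
It is at most $\delta^2\log_2t$ for constant $\delta$, and at most $\delta^2$ when $\delta_m\le\delta/m$.

## 4 Split Selection on Recent Windows

### 4.1 The REWIND algorithm

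REWIND reads examples and maintains a *verdict*, which is an attribute or "none". It approximates the backward scan in three ways. It tests only a grid of window lengths. It replaces the entropy of a window by an average of block entropies. Finally, it stores only nine bits of each partial sum and recovers the rest from the next shorter window.

**Constants.** Let $\eta=\gamma/200$. Let $q$ be the least power of two with
$$\eta^2q\ge16(3+\ln 8q),\tag{2}$$
so that $q=O(\gamma^{-2}\log(2/\gamma))$. Let $B$ be the least power of two such that $B\ge\max\{R,\,64qK^2/\eta^2\}$ and, for all $m\ge qB$,
$$m\ge2q^2L(m),\qquad \eta\varphi(m)\ge12L(m)+4\ln 2m.\tag{3}$$
Such a $B$ exists because $L(m)/m\to0$. Put
$$b_i=B\,2^{2^i}\quad(i\ge0),\qquad m_0=qb_0.$$
Thus $b_{i+1}=b_i^2/B$. For fixed $\gamma$ and $\delta_m\ge\delta/m^2$, we have $m_0=O(K^2+R+\ln(1/\delta))$.

**Blocks.** *Tier* $i$ cuts the input into consecutive blocks of length $b_i$. The *score* of a block for attribute $a$ is an integer within 1 of $b_iH_a(\text{block})$. Let $Z_a(e)$ be the total score of the tier's blocks up to position $e$.

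**Windows.** The *strides* of tier $i$ are the powers of two $g$ with $b_i\le g<b_{i+1}$. After $s$ examples, put $e=g\lfloor s/g\rfloor$. For $q\le k<2q$, window $(g,k)$ consists of the $w=(k-1)g$ examples ending at position $e$, provided $e\ge w$. It is a union of blocks of its tier and lies within the last $kg$ examples. Windows are ordered by $kg$. The ranges $[kg,(k+1)g)$ partition $[m_0,\infty)$.

**Estimates.** Let $\omega_g$ be the power of two in $(\eta\varphi(2qg)/2,\ \eta\varphi(2qg)]$. For each attribute and each of the last $2q$ multiples $e'$ of $g$, store
$$\lfloor Z_a(e')/\omega_g\rfloor\bmod512.$$
Each tier also stores its last $q$ block scores in full. It computes an estimate $E_a$ for each of its windows, in order.

- For the first window of the tier, $E_a=(Z_a(e)-Z_a(e-w))/w$.
- For a later window, the integer $j^*=\lfloor Z_a(e)/\omega_g\rfloor-\lfloor Z_a(e-w)/\omega_g\rfloor$ is known modulo 512. Among the numbers $j\omega_g/w$ with $j\equiv j^*\pmod{512}$, take as $E_a$ the one closest to the estimate for the preceding window (the smaller in case of a tie).

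**Votes.** Let $\mu=\max\{kg,n_{\min}\}$. Window $(g,k)$ votes for $a$ if $\mu<(k+1)g$ and
$$\min_{a'\ne a}E_{a'}-E_a>(1-\gamma/2)\,\theta(\mu).$$
If $n_{\min}<m_0$, we also buffer the last $m_0$ examples. A suffix of length $m\in[n_{\min},m_0)$ votes for $a$ if the exact lead of $a$ on it exceeds $\theta(m)$. These suffixes are ordered by length and precede all windows.

The verdict is the first vote in this order, or "none" if there is no vote.

### 4.2 Performance guarantee

Informally, REWIND is right whenever VFDT would be right on the reversed input, apart from a small exceptional set. It matters in Section 5 that this set does not depend on the position in the stream.

**THEOREM 4.1.** *For all $D$, $a$ and $t$ there is a set of infinite sequences, called good, with the following properties.*

1. *An i.i.d. sequence from $D$ is good with probability at least $1-\alpha(D,a,t)-\zeta(t)$.*
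2. *If the last $t$ examples read by REWIND, newest first, are the first $t$ terms of a good sequence, then the verdict is $a$. This holds whatever the number and the values of the earlier examples.*

We first separate empirical entropy into a linear part and a remainder. Fix any attribute, write $x$ for its value and $y$ for the class, and drop the attribute subscript. For an example $z$ in the support of $D$, put
$$\ell(z)=-\ln D(y\mid x),\qquad h=\mathbb E\ell,\qquad \xi(z)=\ell(z)-h.$$
Then
$$|W|\,H(W)=|W|\,h+\sum_{z\in W}\xi(z)-Q(W),\tag{4}$$
where $Q(W)/|W|$ is the conditional relative entropy of the empirical law of $y$ given $x$ from its true law.

**LEMMA 4.1.** *For $\kappa\ge\log_2C$ and $|\lambda|\le1/\kappa$, we have $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\kappa^2}$. For an i.i.d. sample $W$ of fixed size, $Q(W)\ge0$ and $\mathbb Ee^{Q(W)/2}\le2^K$.*

*Proof.* We have $\ell\ge0$ and $\mathbb Ee^{\ell}\le C$, so Jensen's inequality gives $\mathbb Ee^{\ell/\kappa}\le2$. Hence
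$$\mathbb Ee^{\lambda\ell}\le1+\lambda h+\lambda^2\kappa^2\sum_{j\ge2}\frac{\mathbb E(\ell/\kappa)^j}{j!}\le e^{\lambda h+\lambda^2\kappa^2}.$$

By the chain rule, $Q(W)/|W|$ is at most the relative entropy of the empirical joint law of $(x,y)$ from its true law. Agrawal [1, Theorem I.3] shows that the empirical law $\hat P$ of $m$ draws from a law $P$ on $K$ points satisfies
$$\mathbb E\exp\big(\lambda m\,\mathrm{KL}(\hat P\|P)\big)\le(1-\lambda)^{-(K-1)}\qquad(0\le\lambda<1).$$
Take $\lambda=1/2$. ∎

Call a sequence $z_1,z_2,\dots$ in the support of $D$ *regular* if the following conditions hold for every attribute and every stride $g$ with $qg\le t$. Here $b$ is the block length of the tier of $g$, and $\nu=2qg$.

- **(R1)** Cut $z_1,\dots,z_\nu$ into $2q$ consecutive groups of length $g$. The sum of $\xi$ over any initial part of any group has absolute value at most $\eta\varphi(\nu)$.
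- **(R2)** $Q(z_1,\dots,z_m)\le\eta\varphi(\nu)$ for all $m\in[\nu/2,\nu]$.
- **(R3)** For each residue $r$ modulo $b$, the sum of $Q(z_{j+1},\dots,z_{j+b})$ over $j\equiv r$, $0\le j\le\nu-b$, is at most $\eta\varphi(\nu)$.

Since $\nu\le qb^2/B$, (1) and the choice of $B$ give
$$K/b\le\eta\,\theta(\nu)/4.\tag{5}$$
In the next two proofs, $L$, $\theta$ and $\varphi$ without an argument are evaluated at $\nu$.

**LEMMA 4.2.** *An i.i.d. sequence from $D$ is regular with probability at least $1-\zeta(t)$.*

*Proof.* Fix an attribute and a stride. For (R1), use Lemma 4.1 with $\kappa=2R$ and $\lambda=\eta\varphi/(2g\kappa^2)$. We have $\varphi^2=R^2qgL$, and (3) gives $qL\le g$, so $\lambda\le1/\kappa$. By Doob's maximal inequality, one group fails with probability at most
$$2\exp\left(-\frac{\eta^2\varphi^2}{4g\kappa^2}\right)=2\exp(-\eta^2qL/16).$$
By (2) and $L\ge1$, the total over the $2q$ groups is at most $e^{-3L}/2$.

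Conditions (R2) and (R3) concern at most $\nu/2+1+b\le\nu$ sums. Each is a sum of at most $\nu/b$ independent remainders. By Lemma 4.1, (5) and (3), each exceeds $\eta\varphi$ with probability at most
$$2^{K\nu/b}e^{-\eta\varphi/2}\le e^{-\eta\varphi/4}\le \frac{e^{-3L}}{2\nu}.$$

Summing over attributes, stride $g$ fails with probability at most $A\delta_\nu^3\le\delta_{qg}^2$. The numbers $qg$ are distinct powers of two not exceeding $t$, so the total is at most $\zeta(t)$. ∎

**LEMMA 4.3.** *Suppose the last $t$ examples, newest first, begin a regular sequence $z_1,z_2,\dots$. For every window $(g,k)$ with $kg\le t$, every attribute, and every $m\in[kg,(k+1)g]$,*
$$|E-H(z_1,\dots,z_m)|\le33\,\eta\,\theta(2qg)\le\gamma\,\theta(m)/6.$$

*Proof.* The window is $z_{r+1},\dots,z_{r+w}$ for some $0\le r<g$, and $\nu/3\le w<\nu$. Let $X'$ be the sum of $\xi$ over the window and $X$ its sum over $z_1,\dots,z_m$.

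The two sums differ by an initial part of the first group and by an interval of length at most $2g$, which meets at most three groups. So (R1) gives
$$|X-X'|\le5\eta\varphi,\qquad |X|\le\lceil m/g\rceil\eta\varphi\le\frac{3m}{2g}\eta\varphi.$$
As $m-w\le2g$,
$$\left|\frac Xm-\frac{X'}w\right|\le\frac{|X-X'|}w+\frac{|X|(m-w)}{mw}\le\frac{8\eta\varphi}w\le24\eta\theta.$$

Apply (4) to $z_1,\dots,z_m$ and to each block of the window. The remainder for $z_1,\dots,z_m$ contributes at most $2\eta\theta$ by (R2). The block remainders contribute at most $3\eta\theta$ by (R3). Rounding the scores contributes at most $1/b\le\eta\theta$ by (5). Therefore
$$\left|\frac{Z(e)-Z(e-w)}w-H(z_1,\dots,z_m)\right|\le30\eta\theta.$$
This proves the claim for the first window of a tier. Since $\omega_g/w\le3\eta\theta$, it also shows that $j^*\omega_g/w$ is within $33\eta\theta$ of $H(z_1,\dots,z_m)$.

It remains to show, by induction along the tier, that the algorithm picks $j=j^*$. The preceding window has stride $g$ or $g/2$, and its closed range of lengths ends at $kg$. By induction and (1), its estimate is within $33\sqrt2\,\eta\theta$ of $H(z_1,\dots,z_{kg})$. It is therefore within $80\eta\theta$ of $j^*\omega_g/w$. The candidates are spaced $512\omega_g/w>256\eta\theta$ apart, so the closest one is $j^*\omega_g/w$. ∎

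*Proof of Theorem 4.1.* Call a sequence good if it is regular and certifies $a$ within $t$. Part 1 follows from Lemma 4.2.

For part 2, let $m\le t$ be the length in Definition 3.1. No buffered suffix of length at most $m$ votes for another attribute. If $m<m_0$, the suffix of length $m$ votes for $a$, and we are done.

Suppose $m\ge m_0$. Any window with $kg\le m$ has $\mu\le m$. If it voted for $a'\ne a$, Lemma 4.3 would give
$$\Lambda_{a'}(z_1,\dots,z_\mu)>(1-\gamma/2-\gamma/3)\theta(\mu),$$
contrary to Definition 3.1.

Finally, consider the window with $kg\le m<(k+1)g$. By Lemma 4.3, (1) and $m/\mu\le1+1/q$, its estimated lead for $a$ exceeds
$$(1-\gamma/3)\theta(m)\ge(1-\gamma/3)\Big(1-\frac1{2q}\Big)\theta(\mu)\ge(1-\gamma/2)\theta(\mu).$$
So this window votes for $a$, and nothing before it votes otherwise. ∎

## 5 Hoeffding Rewind Trees

Each node of an HRT holds an instance of REWIND and a set of *branches*. A branch consists of an attribute, an integer *credit*, and one child for each value of the attribute. A new node has no branches. Every example is given to the root, which has depth 0, by the procedure in Figure 1.

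```
HRTGROW(example z, node u of depth d)
1  for each branch of u
2      do HRTGROW(z, the child of that branch matching z)
3  feed z to the REWIND of u and let v be its verdict
4  if v is already tested above u then v ← none
5  if v ≠ none and u has no branch for v
6      then create one, with credit 0 and new children
7  add 1 to the credit of the branch for v, if any
8  subtract (d+2)² − 1 from the credit of every other branch
9  delete each branch with credit ≤ 0, with its subtrees
```
Figure 1: The Hoeffding Rewind Tree algorithm

The *current tree* starts at the root and uses at each node the branch of its latest verdict. A node with verdict "none" is a leaf. The other branches are the *alternates*. A wrong verdict thus changes the current tree at once, but a branch with enough credit survives it and keeps learning.

### 5.1 Performance guarantee

Informally, HRT keeps the schedule of a VFDT that is restarted at the change and is allowed $t_u$ examples at each node $u$.

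Let the first $T$ examples be arbitrary, and let the later ones be i.i.d. from $D$, independently of the past. Let $S$ be a decision tree with at least one split and no attribute repeated on a path. The case of interest is a top part of the tree that greedy induction builds from $D$.

For an internal node $u$ of $S$, let $a_u$ be its attribute and $d_u$ its depth. Its *region* is the set of examples that $S$ routes through it. Assume that the region has probability $p_u>0$, and let $D_u$ be $D$ conditioned on it. Choose any integers $t_u\ge1$ and put
$$\beta_u=\alpha(D_u,a_u,t_u)+\zeta(t_u).$$

Define the *restart schedule* as follows. For the root, $N_{\rm root}=T+t_{\rm root}$. For any other internal node, $N_u$ is the arrival time of the $t_u$-th example in its region after time $N_{{\rm parent}(u)}$. Let $N=\max_uN_u$. The algorithm knows none of $T$, $D$, $S$ and $t_u$.

We say that a tree *contains* $S$ if it is obtained from $S$ by replacing leaves with subtrees. Sums over $u$ range over the internal nodes of $S$.

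**THEOREM 5.1.** *In this scenario:*

*(a) For every $n\ge T+t_{\rm root}$, the root of the current tree at time $n$ tests $a_{\rm root}$ with probability at least $1-\beta_{\rm root}$.*

*(b) For every $n$, the current tree at time $n$ contains $S$, except with probability at most*
$$\Phi(n)=\Pr[N>n]+\sum_u\big((d_u+2)^2+1\big)\beta_u.$$

*(c) As $n\to\infty$, the current tree contains $S$ and no internal node of $S$ has an alternate, except with probability at most $\sum_u((d_u+2)^2+2)\beta_u+o(1)$.*

The schedule is random only through the arrival of examples in the regions. By the Chernoff bound, for $0<\varepsilon\le1$ we have $\Pr[N>n]\le\sum_ue^{-\varepsilon^2t_u/4}$ as soon as
$$n\ge T+\max_{\text{paths of }S}\ \sum_{u\text{ on the path}}\big\lceil(1+\varepsilon)t_u/p_u\big\rceil.$$

The quotas can be expressed through the gap between gains, as the next corollary does for the root. It applies in the same way to each $D_u$.

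**COROLLARY 5.1.** *Suppose the gain of $a$ under $D$ exceeds every other gain by at least $\Delta>0$. Let $t$ be the least $m\ge n_{\min}$ with $(2-\gamma)\theta(m)<\Delta$, and let $n\ge T+t$.*

*(i) Let $\alpha'$ be the probability that, for some $m\in[n_{\min},t]$, a difference of two gains on the first $m$ examples from $D$ is off by more than $(1-\gamma)\theta(m)$. Then the root tests $a$ at time $n$ with probability at least $1-\alpha'-\zeta(t)$.*

*(ii) Take $\gamma=1/2$, $R=12\log_2C$, $n_{\min}=m_0$ and $\delta_m=\delta/(Am^2)$ with $\delta\le1/4$. Then this probability is at least $1-\delta$, and*
$$t=O\Big((VC)^2+\frac{\log^2C}{\Delta^2}\ln\frac{A\log_2C}{\delta\Delta}\Big).$$

One may prefer to read "the time VFDT takes" as the nominal value $t^\circ=R^2\ln(1/\delta)/(2\Delta^2)$ for constant $\delta$. In (i) we then have $t\le\max\{n_{\min},(2-\gamma)^2t^\circ+1\}$, so the constant is below 4 on this reading too.

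*Proof of Theorem 5.1.* Part (a) is Theorem 4.1, because the last $t_{\rm root}$ examples, reversed, are i.i.d. from $D$.

For the other parts we use Wiener's maximal inequality [11, Chapter 6]. For a stationary nonnegative sequence $I_1,I_2,\dots$ and $x>0$,
$$\Pr\Big[\sup_{r\ge1}\frac{I_1+\dots+I_r}r\ge x\Big]\le\frac{\mathbb EI_1}x.\tag{6}$$

*Step 1: wrong verdicts are sparse.* Fix an internal node $u$. Let $\sigma_u=N_{{\rm parent}(u)}$, or $\sigma_u=T$ for the root. This is an almost surely finite stopping time of the stream, defined without reference to the algorithm. So the examples $y_1,y_2,\dots$ in the region of $u$ after time $\sigma_u$ are i.i.d. from $D_u$. Extend them by independent fictitious draws $y_0,y_{-1},\dots$.

Let $I_j$ indicate that $(y_j,y_{j-1},\dots)$ is not good for $(D_u,a_u,t_u)$. The sequence $(I_j)$ is stationary, with mean at most $\beta_u$. Let $F_u$ be the event that
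$$I_{t_u}+\dots+I_{t_u+r-1}<\frac r{(d_u+2)^2}\qquad\text{for all }r\ge1.\tag{7}$$
By (6), $F_u$ fails with probability at most $(d_u+2)^2\beta_u$. Let $F=\bigcap_uF_u$.

*Step 2: the right branches survive.* We claim that on $F$, each internal node $u$ of $S$ is present from time $\sigma_u$ on, receives every later example in its region, and has a branch for $a_u$ at time $N_u$ that is never deleted.

We use induction on depth. The first two assertions are trivial at the root. At any other node they follow from the claim for its parent.

By Theorem 4.1, for $j\ge t_u$ the verdict after $y_j$ is $a_u$ unless $I_j=1$. Taking $r=1$ in (7) gives $I_{t_u}=0$. So at time $N_u$ the branch is created if it is absent, and its credit before line 7 is nonnegative.

Consider the $r$ verdicts starting with this one, and suppose $f$ of them differ from $a_u$. They change the credit by
$$(r-f)-\big((d_u+2)^2-1\big)f=r-(d_u+2)^2f.$$
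By (7) this is positive for every $r$, which proves the claim.

*Step 3: the verdicts at time $n$.* List the examples in the region of $u$ at times $T+1,\dots,n$, newest first. Continue the list with independent draws from $D_u$. Conditionally on the arrival times in the region, the list is i.i.d. from $D_u$, so it is also i.i.d. unconditionally. It is good with probability at least $1-\beta_u$.

On $F\cap\{N\le n\}$, Step 2 shows that its first $t_u$ terms are exactly the last $t_u$ examples received by $u$. Thus
$$\Pr[F,\ N\le n,\ \text{the verdict of $u$ at time $n$ is not }a_u]\le\beta_u.\tag{8}$$
A union bound proves (b).

*Step 4: alternates.* Work on $F$. Consider a branch of $u$ for another attribute that was created before time $N_u$. Among the $r$ verdicts of Step 2, fewer than $r/4$ can add to its credit, and each of the others subtracts at least 3. So it is eventually deleted. The probability that $F$ holds and such a branch survives at time $n$ therefore tends to 0, and so does $\Pr[N>n]$.

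Now suppose that a branch for another attribute, created at time $N_u$ or later, is present at time $n$. More than half of the verdicts since its creation named it. Hence, for some $r$, more than half of the first $r$ shifts of the list in Step 3 (starting with the list itself) are not good. A wrong verdict at time $n$ has the same consequence, with $r=1$. By (6) this event has probability at most $2\beta_u$, which proves (c). ∎

*Proof of Corollary 5.1.* Suppose no deviation as in (i) occurs. Then the lead of $a$ at length $t$ is at least $\Delta-(1-\gamma)\theta(t)>\theta(t)$. Every other lead at a length $m\in[n_{\min},t]$ is at most $(1-\gamma)\theta(m)-\Delta$. So $\alpha(D,a,t)\le\alpha'$, and Theorem 5.1(a) gives (i).

For (ii), fix an attribute and $m\ge m_0$. Apply Lemma 4.1 with $\kappa=\log_2C$ and $\lambda=\sqrt{L(m)/m}/\kappa$. Except with probability $2\delta_m$, the average of $\xi$ over $m$ examples has absolute value at most
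$$2\kappa\sqrt{L(m)/m}=(\sqrt2/6)\,\theta(m).$$
Also $\eta\varphi(m)\ge\eta\sqrt m/2\ge4K$. By Lemma 4.1 and (3), $Q\le\eta\varphi(m)$ except with probability $\delta_m$.

By (4), the empirical entropy is then within $\theta(m)/4$ of its true value. Hence $\alpha'\le3A\sum_{m\ge m_0}\delta_m\le\delta/2$, while $\zeta(t)\le\delta^2$. Solving $\frac32\theta(m)<\Delta$ and using the bound on $m_0$ gives the estimate for $t$. ∎

Because the past is arbitrary, parts (a) and (b) apply after each of any number of changes, as long as the stream is stable up to time $n$. They also tolerate slow drift. If the conditional law of examples $T+1,\dots,n$ is within total variation distance $\rho$ of the i.i.d. law, the failure probabilities grow by at most $\rho$.

### 5.2 Classification error

Below the leaves of $S$, the current tree may still have outdated parts. A standard device keeps them from harming predictions.

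Give each node $C+1$ experts. One predicts each constant class. The last copies the prediction of the matching child in the branch of the current verdict, or predicts a fixed class if the verdict is "none". Combine the experts by Fixed Share [13], with learning rate $\varepsilon\le1$ and uniform mixing rate $\varepsilon^2/2$. The loss of a randomized prediction is its probability of a mistake.

On any $r$ consecutive visits, the loss of a node exceeds that of any of its experts by at most
$$\varepsilon r+\Gamma,\qquad\Gamma=\varepsilon^{-1}\ln\big(2(C+1)/\varepsilon^2\big).\tag{9}$$
Indeed, by Hoeffding's lemma, each visit increases the log-weight of the expert by at least $\varepsilon$ times the excess loss, minus $\varepsilon^2/8-\ln(1-\varepsilon^2/2)\le\varepsilon^2$. The weight always lies between $\varepsilon^2/(2(C+1))$ and 1.

**COROLLARY 5.2.** *In the scenario of Theorem 5.1, let $S$ have depth $d$ and $|S|$ nodes, and let $\mathrm{err}(S)$ be its error under $D$ with the best leaf labels. The expected error rate of HRT on examples $n+1,\dots,n+r$ is at most*
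$$\mathrm{err}(S)+(d+1)\varepsilon+|S|\,\Gamma/r+\Phi(n).$$

*Proof.* We may assume $n\ge T$, since otherwise $\Phi(n)\ge1$. On $F\cap\{N\le n\}$, every node of $S$, leaves included, receives all examples in its region after time $n$.

Apply (9) at each leaf of $S$ to its best label, and at each internal node to the copying expert. The loss of that expert at $u$ is at most the total loss of the children of $u$ in $S$, plus the number of times in $[n,n+r)$ at which the verdict of $u$ is not $a_u$.

Sum these inequalities over $S$. Each level receives at most $r$ examples, so the terms from (9) total at most $(d+1)\varepsilon r+|S|\Gamma$. By (8), wrong verdicts contribute at most $r\sum_u\beta_u$ in expectation. Outside $F\cap\{N\le n\}$, bound the error rate by 1. ∎

## 6 Time and Memory

We count an arithmetic operation, a logarithm or an evaluation of $\theta$ as one step. After $s\ge16$ examples, a *word* has $\log_2s+\log_2m_0\cdot\log_2\log_2s$ bits. As $s$ grows this is $(1+o(1))\log_2s$, the size of an ordinary counter.

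**THEOREM 6.1.** *On every sequence of $s$ examples:*

1. *The nodes of HRT at any one depth, alternates included, receive fewer than $2s$ examples in total.*
2. *If $n_{\min}\ge m_0$, an instance of REWIND uses $O(AVC+Aq)$ words and, after initialization, $O(A)$ amortized steps per example. If $n_{\min}<m_0$, add $O(Am_0)$ to both bounds.*

*Proof.* Consider a node at depth $d$ and put $P=(d+2)^2-1$. Suppose a branch survives $r$ steps of the node, counting its creation, and $j$ of these verdicts name it. Then $j-P(r-j)>0$, so $r<(1+1/P)j$. The branch receives at most one example for each step that it survives, and each verdict names at most one branch. So the node passes on at most $1+1/P$ times as many examples as it receives. Part 1 follows from $\prod_{k\ge2}k^2/(k^2-1)=2$.

For part 2, tier $i$ stores:

- the $AK$ counts of its unfinished block, and its first vote;
- $Aq$ block scores;
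- each $Z_a$ modulo $512$ times the largest $\omega_g$ of the tier, where $\omega_g\le b_i^3$;
- $18q$ bits for each attribute and each of its $2^i$ strides.

This takes $O((AK+Aq)\log b_i)$ bits. Tier $i\ge1$ is needed only once $s\ge b_{i-1}$. Since $\log_2b_i=\log_2B+2^i$, the sum of $\log b_i$ over the tiers in use is $O(\log s+\log m_0\log\log s)$.

An example increments $A$ counts in tier 0. When tier $i$ completes a block, it adds its counts to those of tier $i+1$ and recomputes its estimates and its first vote. Its windows change at no other time. This costs $O(AK+Aq2^i)$ steps every $b_i$ examples, and
$$\sum_i\frac{AK+Aq2^i}{b_i}=O(A).$$
Each tier also caches the first vote at or above it. When a tier completes a block, so do all lower tiers, and these caches are refreshed downwards within the same cost.

Finally, the buffer takes $O(Am_0)$ words, and its suffixes can be scanned incrementally in $O(Am_0)$ steps. ∎

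For comparison, HAT-ADWIN uses $O(AVC\log W)$ words per node for windows of length $W$ [6, Section 5.2], and VFDT uses $O(AVC)$. As in [6], these are bounds per node. Theorem 5.1(c) controls the alternates at the nodes of $S$ once the stream is stable.

The numerical constants in $q$ and $m_0$ are far too large for practice, and we have not tried to reduce them. They do not enter the times in Theorem 5.1, which holds for every $n_{\min}$.

## 7 Related Work

Alternate subtrees come from CVFDT [14]. The plan of putting a self-tuning module in each node, and the comparison with a restarted VFDT, are due to Bifet and Gavaldà [6]. Theirs is the only earlier bound we know on the time an adaptive Hoeffding tree needs to recover the splits of VFDT.

Much later work concerns the split test. Rutkowski et al. [21] and De Rosa and Cesa-Bianchi [9] derive confidence bounds that account for the nonlinearity of the gain. Amoukou, Mishra and Veloso [2] give anytime-valid tests of whether a split improves on a leaf. These results govern when to make a split, and do not address its replacement after a change. Bressan, Damay and Sozio [7] maintain nearly greedy trees under insertions and deletions, but store the data and are told which examples to delete.

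A general approach to drift is to run learners with geometrically spaced lifetimes, as in Hazan and Seshadhri [12]. Baby et al. [4] adapt a black-box learner to distribution shift with logarithmically many instances. For trees, the closest recent result is that of Amoukou, Mishra and Veloso [3]. They bound the cumulative loss of a forest against an oracle restarted at each change, under coverage and quality conditions on the pool, with a regret term that depends on the horizon. Theorem 5.1 instead identifies the splits of a single tree at a given time, with no dependence on the horizon and no loss in the schedule.

Mazzetto and Upfal [18] examine windows from short to long and compete, up to a constant factor, with the best window under unknown drift. Their bounds also avoid a dependence on the length of the past. They treat a fixed function class, so the problem of keeping subtrees supplied with data does not arise.

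Several of our tools are borrowed. Building change procedures from sequential tests goes back to Lorden [16], and running sequential inference backwards in time is the idea of Shekhar and Ramdas [22]. The grid of windows is of the kind used in exponential histograms [8] and by Moen [20]. Doubly exponential scales appear in the work of Lu and Hazan [17] on adaptive regret. Recovering a number from its residue and a nearby value is the coset method of coding with side information [23]. The credits resemble the counters of Misra and Gries [19].

## 8 Conclusions and Future Work

For nominal attributes and information gain without tie-breaking, a tree learner that is not told about a change can keep the high-probability schedule of a restarted VFDT. This replaces the delay $O(V^2t\log(tV))$ by $t$ at the root and loses no time at deeper nodes. The price is a margin $\gamma$ in the definition of the split time and a moderately larger failure probability.

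The guarantee holds at each fixed time, not at all times simultaneously. It compares HRT with quantiles of the split times of VFDT, not with their values in one particular run. Unlike HAT, our learner adopts a new split without first comparing its accuracy with that of the old subtree; Corollary 5.2 compares its error only with that of $S$.

Numeric attributes and tie-breaking remain open, since nearly equal splits could share the verdicts and drain each other's credit. Smaller constants would be needed before an experimental study.
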